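# A GAP IN THE $L_1$ RATES OF THE VARIABLE KERNEL ESTIMATE ON THE LINE

Claude

*Autonomous unpublished manuscript*

Consider the estimate of Breiman, Meisel and Purcell (1977) on the real line, in which the bandwidth of each observation is a fixed multiple of the distance to its $k$th nearest neighbor. The kernel is bounded, symmetric and unimodal, with finite variance. We show that every density is of one of two types. Either the $L_1$ error, minimized over all $k$, is at least $cn^{-1/3}$ along a subsequence, with $c>0$ independent of the density, or the expected error is $O(n^{-1/2})$ for a suitable $k$ proportional to $n$. Densities of the second type have no mean. They include the Cauchy density when the kernel has compact support and the multiplier is small. If $k/n\to0$, the error is $o(n^{-1/3})$ for no density at all. For the normal density, the best expected error is of exact order $n^{-1/3}$.

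*AMS subject classifications.* Primary 62G07; secondary 62G20, 60F15.

*Key words and phrases.* Density estimation, variable kernel estimate, nearest neighbor, distribution-free lower bound, rate of convergence.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with density $f$, distribution function $F$ and law $\mu$. For $1\le k<n$, the *variable kernel estimate* of Breiman, Meisel and Purcell (1977) is

$$f_{nk}(x)=\frac1n\sum_{i=1}^nK_{H_i}(x-X_i),\tag{1}$$

where $K_h(x)=h^{-1}K(x/h)$, and $H_i$ is $\alpha$ times the distance from $X_i$ to its $k$th nearest neighbor among the other $n-1$ observations. We assume throughout that

$$\alpha>0\text{ is fixed, and }K\text{ is a bounded even density, nonincreasing on }[0,\infty),\text{ with }\textstyle\int x^2K<\infty .\tag{2}$$

Put

$$J_{nk}=\int|f_{nk}-f|,\qquad J_n^*=\min_{1\le k<n}J_{nk}.$$

No rule for choosing $k$ has error below $J_n^*$, even if it uses both the data and $f$.

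Devroye (1985, Theorem 3) showed that $EJ_{nk}\to0$ for all $f$ when $k\to\infty$ and $k/n\to0$, and left aside the speed of convergence. We ask how fast this convergence can be, and what is gained by dropping the condition $k/n\to0$.

For the ordinary kernel estimate with a nonnegative kernel, Devroye and Penrod (1984) obtained a lower bound of order $n^{-2/5}$ that holds for every density. That order is attained for smooth densities with light tails, while for histograms the corresponding order is $n^{-1/3}$ (see Devroye and Györfi, 1985). These results are the models for ours.

Variable bandwidths are known to cause trouble in the tails. Hall (1992) and Terrell and Scott (1992) showed this for the square root law of Abramson (1982), under specific tail conditions. Terrell and Scott also found that nearest neighbor estimates whose bandwidth depends on $x$ do poorly in low dimensions, and Zhao and Lai (2020) gave $L_1$ rates for an estimate of that kind over smoothness classes. We know of no earlier lower bound of order $n^{-1/3}$ for (1) that covers all densities.

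The answer involves a fixed point equation. Write $B(x,r)=[x-r,x+r]$ and

$$r_p(x)=\min\{r:\mu(B(x,r))\ge p\},\qquad 0<p<1.$$

Let $X$ and $Z$ be independent, with densities $f$ and $K_\alpha$. We call $f$ *self-reproducing at level $p$* if $X+r_p(X)Z$ again has density $f$, and *self-reproducing* if this holds for some $p\in(0,1)$.

**THEOREM 1.** *Assume (2). There is a constant $c>0$, depending only on $K$ and $\alpha$, such that the following holds for every density $f$ on $R$.*

(i) *If $f$ is not self-reproducing, there is a nonrandom infinite set $\mathscr N$ of integers such that*

$$\liminf_{n\to\infty,\ n\in\mathscr N}n^{1/3}J_n^*\ge c\quad\text{almost surely.}$$

(ii) *If $f$ is self-reproducing, there is a constant $u>0$ such that*

$$\liminf_{n\to\infty}n^{1/3}\min_{k\le un}J_{nk}\ge c\quad\text{almost surely.}$$

*In particular, for every $f$ and every sequence $k_n$, possibly data dependent, with $k_n/n\to0$ almost surely,*

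$$\limsup_{n\to\infty}n^{1/3}EJ_{nk_n}\ge c.\tag{3}$$

**THEOREM 2.** *Assume (2), and let $f$ be self-reproducing at level $p$. Then*

$$EJ_{n,\lfloor pn\rfloor}=O(n^{-1/2}).$$

*Moreover, $E|X|=\infty$, and $s^*=\sup\{s\ge0:E|X|^s<\infty\}$ is a positive solution of $E|1+Z|^s=1$. Thus self-reproducing densities can exist only if $E\log|1+Z|<0$.*

**REMARK.** The two theorems leave a gap in the possible rates. For no density is $EJ_n^*$, or $\min_kEJ_{nk}$, of exact order $n^{-\gamma}$ with $1/3<\gamma<1/2$. In particular, $n^{-2/5}$ is never the optimal rate. Case (i) of Theorem 1 applies to every density with a finite mean. It applies to all densities when $\alpha$ is large, because $E\log|1+Z|\ge\log\alpha-O(1)$ for bounded $K$.

**EXAMPLE 1** (The Cauchy density). Suppose that $K$ vanishes outside $[-1/\alpha,1/\alpha]$, and let $f(x)=1/(\pi(1+x^2))$. An interval whose endpoints have product $-1$ has probability $1/2$, so $r_{1/2}(x)=\sqrt{1+x^2}$. For $|z|<1$, the map $x\mapsto x+z\sqrt{1+x^2}$ is increasing. Given $|t|<\pi/2$, it sends $\tan\theta$ to $\tan t$, where $\theta=t-\arcsin(z\cos t)\in(-\pi/2,\pi/2)$. Hence

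$$P\bigl(X+zr_{1/2}(X)\le\tan t\bigr)=\frac12+\frac t\pi-\frac{\arcsin(z\cos t)}\pi .$$

The last term is odd in $z$, so $f$ is self-reproducing at level $1/2$. Here $r_{1/2}$ is proportional to $f^{-1/2}$, which is Abramson's law. The identity is the exact counterpart of the vanishing, at the Cauchy density, of every term in the known bias expansion for that law (see Hall, 1990).

Thus, with $k=\lfloor n/2\rfloor$, estimate (1) has expected error $O(n^{-1/2})$ at every Cauchy density. By Theorem 2 and Lemma 4 below, it is inconsistent at every density with a finite mean. In contrast, the ordinary kernel estimate is consistent for all densities as soon as it is consistent for one (Devroye, 1983).

The exponent $1/3$ is sharp, and for regular tails no subsequence is needed.

**THEOREM 3.** *Assume (2).*

(i) *Let $f$ be log-concave, or let $f$ be regularly varying at $+\infty$ with index less than $-1$ and not self-reproducing. Then $\liminf_{n}n^{1/3}J_n^*>0$ almost surely.*

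(ii) *Put $V=\min(F,1-F)$. Suppose that $\{f>0\}$ is an open interval on which $f$ is twice continuously differentiable and, for some constant $A$,*

$$|f'|\le Af^2/V,\qquad |f''|\le Af^3/V^2.\tag{4}$$

*Then $EJ_{nk}\le C(k/n+k^{-1/2})$ for all $1\le k<n$, where $C$ depends only on $A$, $K$ and $\alpha$.*

**EXAMPLE 2.** Both parts apply to the normal, logistic, exponential and uniform densities, and to Student densities with more than one degree of freedom. For each of them, $EJ_n^*$ is of exact order $n^{-1/3}$, which is reached with $k\sim n^{2/3}$. For normal data, then, the best choice of $k$ only matches the rate of a histogram.

We do not know whether $\mathscr N$ can always be taken to contain all large integers, nor whether there are self-reproducing densities outside the Cauchy family. Higher dimensions, and multipliers $\alpha$ that vary with $n$, are not treated.

## 2. Proof of Theorem 1

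Replacing $K$ by $K_\alpha$, we take $\alpha=1$ from now on. Put $\sigma^2=EZ^2$ and $b=\operatorname{ess\,sup}|Z|\in(0,\infty]$, so that $K(z)>0$ for $|z|<b$. Let $\mu_n$ be the empirical measure, and let $D_n=\sup_I|\mu_n(I)-\mu(I)|$, where $I$ ranges over all intervals. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $P(D_n>t)\le2e^{-nt^2/2}$. Hence

$$ED_n=O(n^{-1/2}),\qquad n^{1/3}D_n\to0\quad\text{almost surely.}\tag{5}$$

Lemma 1 disposes of all $k=O(n^{2/3})$. For larger $k$ no bias expansion is available, since $f$ is arbitrary. We show instead that two very different values of $k/n$ cannot both give a small error.

**LEMMA 1.** *There is a constant $c_1>0$, depending only on $K$, such that for every $f$ and all integers $\kappa=\kappa_n$ with $\kappa/\log n\to\infty$ and $\kappa\log n/n\to0$,*

$$\liminf_{n\to\infty}\sqrt\kappa\,\min_{k\le\kappa}J_{nk}\ge c_1\quad\text{almost surely.}$$

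**PROOF OF LEMMA 1.** Fix $T\ge2$ with $E(Z^2;|Z|>T)\le\sigma^2/3$ and $P(|Z|>T)\le1/6$. Averages of $f$ over fine grids converge to $f$ in $L_1$. We can therefore find finitely many disjoint bounded intervals $I$, of total probability at least $1/2$, each satisfying

$$\int_I|f-\tau|\le\frac{\mu(I)}{128T},\qquad\text{where }\tau=\frac{\mu(I)}{|I|}>0 .$$

We bound the error on one such interval. Throughout, $n$ is large.

*Cells.* Put $\delta=4\kappa/(n\tau)$ and $\ell=8T\delta$, and pack $\lfloor|I|/(2\ell)\rfloor$ disjoint cells of length $2\ell$ into $I$. In each cell, call the central interval of length $\delta$ the *core*, and the two adjacent intervals of length $\delta$ the *guards*. Discard a cell if one of these three intervals has probability less than $2\kappa/n$. A discarded cell contributes at least $\tau\delta/2$ to $\int_I|f-\tau|$, so at most $|I|/(64T\delta)$ cells are discarded. The number $s$ of remaining cells thus satisfies

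$$s\ge\frac{|I|}{32T\delta}=\frac{n\mu(I)}{128T\kappa}.\tag{6}$$

Let $x_1,\dots,x_s$ be their centers. By Chernoff's bound, outside an event of probability at most $3ne^{-\kappa/16}$, each of their cores and guards receives at least $3/4$ of its expected number of observations, and hence at least $\kappa+1$.

*A test function.* Let $\psi(x)=(1-x^2)_+^3$. Then $|\psi''|\le6$, and on $[-1/4,1/4]$ we have $\psi\ge4/5$ and $\psi''\le-3$. Given signs $e_1,\dots,e_s$, put

$$\Phi(x)=\sum_je_j\psi((x-x_j)/\ell).$$

Let $x$ lie in the core or a guard of cell $j$, and let $0<h\le\delta$. If $|Z|\le T$, the segment from $x$ to $x+hZ$ lies in $B(x_j,\ell/4)$. Therefore

$$e_jE\Phi(x+hZ)\ge\tfrac56\cdot\tfrac45-\tfrac16=\tfrac12,\tag{7}$$

and, since $EZ=0$,

$$\frac{d}{dh}\,e_jE\Phi(x+hZ)=hE\Bigl(Z^2\int_0^1e_j\Phi''(x+uhZ)\,du\Bigr)\le\frac h{\ell^2}\Bigl(-3\cdot\frac{2\sigma^2}3+6\cdot\frac{\sigma^2}3\Bigr)=0.\tag{8}$$

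*Comparison of samples.* Let $N=(N_1,\dots,N_s)$ be the vector of counts in the cores. We may represent the observations in core $j$ as the first $N_j$ terms of an auxiliary i.i.d. sequence, drawn from $\mu$ conditioned on that core. Condition on these sequences and on the observations outside the cores. This fixes $t=\sum N_j$. Assume that all guards hold at least $\kappa+1$ points, and that $t$ is at least $3/4$ of its mean.

Fix $k\le\kappa$. For an integer vector $v$ with sum $t$ and all entries at least $\kappa+1$, let $f_v$ be the estimate obtained when $N=v$. A point outside all cores and guards has a bandwidth that does not depend on $v$, since a guard separates it from each core. A point in the core or a guard of cell $j$ has bandwidth at most $\delta$. This bandwidth depends on $v$ only through $v_j$, and it is nonincreasing in $v_j$.

Given two such vectors, choose $e_j$ so that $e_j(v_j-v_j')=|v_j-v_j'|$. By (8), each point common to the two samples makes a nonnegative contribution to $\int\Phi\,(f_v-f_{v'})$. By (7), each other point contributes at least $1/(2n)$. Thus

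$$\int_I|f_v-f_{v'}|\ge\frac1{2n}\sum_j|v_j-v_j'|.\tag{9}$$

*Counting.* Put $Q=s\sqrt\kappa/20$. By (9), the vectors $v$ with $\int_I|f_v-f|\le Q/(4n)$ form a set of $\ell_1$ diameter at most $Q$. Their number is at most

$$2^s\binom{\lfloor Q\rfloor+s}{s}\le\bigl(2e(1+Q/s)\bigr)^s\le(\sqrt\kappa/2)^s .$$

The conditional law of $N$ is multinomial. It is the law of independent Poisson variables, with means $\lambda_j\ge\kappa$ adding up to $t$, conditioned on having sum $t$. The atoms of a Poisson$(\lambda)$ law are at most $\lambda^{-1/2}$, and the Poisson$(t)$ law gives mass at least $1/(3\sqrt n)$ to $t$. So each $v$ has conditional probability at most $3\sqrt n\,\kappa^{-s/2}$. Summing over $v$ and $k$, we obtain

$$P\Bigl(\min_{k\le\kappa}\int_I|f_{nk}-f|\le\frac Q{4n}\Bigr)\le3ne^{-\kappa/16}+3n^{3/2}2^{-s}.$$

By (6), this is summable in $n$, and $Q/(4n)\ge\mu(I)/(10240\,T\sqrt\kappa)$. Apply the Borel–Cantelli lemma and add over the intervals $I$. $\square$

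The argument for large $k$ is deterministic. Given a finite measure $\nu$ and a positive function $\rho$, let $\nu K_\rho$ be the measure with density $y\mapsto\int K_{\rho(x)}(y-x)\,\nu(dx)$.

Let $\mu$ be any finite atomless measure. A *smoothing of $\mu$ with level $p$ and tolerance $\varepsilon$* is a pair $(\nu,\rho)$, with $\rho$ positive and 1-Lipschitz, such that for all intervals $I$ and all $x$,

$$|\nu(I)-\mu(I)|\le\varepsilon,\qquad|\nu K_\rho(I)-\mu(I)|\le\varepsilon,\qquad|\mu(B(x,\rho(x)))-p|\le\varepsilon .$$

Smoothings are preserved by affine maps of the line, and by multiplying $\mu,\nu,p,\varepsilon$ by a common constant. If $\rho(x)$ is the distance from $x$ to the $(k+1)$st nearest of $X_1,\dots,X_n$, then $\rho(X_i)=H_i$. Hence, almost surely,

$$(\mu_n,\rho)\text{ is a smoothing of }\mu\text{ with level }k/n\text{ and tolerance }\max(D_n,J_{nk}).\tag{10}$$

We need two properties of smoothings. First, if $\varphi'$ is continuous with compact support, integration by parts gives

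$$\Bigl|\int\bigl(E\varphi(x+\rho(x)Z)-\varphi(x)\bigr)\,\nu(dx)\Bigr|\le2\varepsilon\int|\varphi'| .\tag{11}$$

Second, put

$$\beta=\tfrac14\min(b,1),\qquad\eta=\tfrac45K(8\beta/3)>0,\qquad w(x)=\mu(B(x,\beta\rho(x))).$$

For $y,y'\in B(x,\beta\rho(x))$ we have $3/4\le\rho(y)/\rho(x)\le5/4$, and so $K_{\rho(y)}(y'-y)\ge\eta/\rho(x)$. Consequently,

$$\mu(I)\ge\eta\,\frac{w(x)-\varepsilon}{\rho(x)}\,|I|-\varepsilon\qquad\text{for all intervals }I\subset B(x,\beta\rho(x)).\tag{12}$$

The next two lemmas involve a sequence of measures $\mu^j$ and tolerances $\varepsilon_j$. A number $\lambda>0$ is called a *floor* on an interval $U$ if, for all large $j$, we have $\mu^j(I)\ge\lambda|I|-\varepsilon_j$ for every interval $I\subset U$.

**LEMMA 2.** *Let $\mu^j$ have a smoothing with level $q_j\to0$ and tolerance $\varepsilon_j=o(q_j^2)$. Let $G$ be an open interval, each point of which has a neighborhood with a floor. Assume that $\sup_j\mu^j(G_0)<\infty$ for some nonempty open interval $G_0\subset G$. Then there is a strictly positive concave function $g$ on $G$ such that $g\le1/\lambda$ on every open subinterval with floor $\lambda$. If $b\le1$, then $g$ can be taken constant.*

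**REMARK.** Formally, the bias at level $q$ is proportional to $q^2(1/f)''$. The function $g$ stands in for a multiple of $1/f$.

**PROOF OF LEMMA 2.** Write the smoothing as $(\nu,r)$, dropping the index $j$, and define $\omega_j(dx)=q^{-2}r(x)^2\nu(dx)$.

Let $U\subset G$ be an open interval with floor $\lambda$, and let $I\subset U$ be a compact interval. For large $j$ we have $r\le q/\lambda$ on $I$, because $\mu(B(x,q/\lambda))\ge2q-\varepsilon>q+\varepsilon$. Also, for every $t$,

$$\nu\{x:t\in B(x,r(x))\}\le2(q+2\varepsilon).$$

Indeed, if $x$ belongs to this set, the closed interval between $t$ and $x$ lies in $B(x,r(x))$ and has $\nu$-mass at most $q+2\varepsilon$. Integration over $t$ gives $\int_Ir\,d\nu\le(q+2\varepsilon)(|I|+2q/\lambda)$. Therefore $\omega_j(I)\le|I|/\lambda+o(1)$. Along a subsequence, $\omega_j$ converges vaguely on $G$ to a measure with a density $g$, and $g\le1/\lambda$ almost everywhere on each such $U$.

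Let $\varphi\ge0$ be smooth, with support in a compact interval $I\subset G$. Outside $I$, the integrand in (11) is nonnegative. On $I$ it equals $\frac12\sigma^2r(x)^2(\varphi''(x)+o(1))$ uniformly, by Taylor's formula and dominated convergence. Dividing (11) by $q^2$ yields $\int\varphi''g\le0$. So $g$ has a concave version, which we use from now on.

If $b\le1$, take any smooth $\varphi$ whose derivative is supported in the interior of $I$. The functions $x\pm r(x)$ are nondecreasing, and $r\to0$ at the endpoints of $I$. Hence the integrand in (11) vanishes outside $I$ for large $j$. We obtain $\int\varphi''g=0$ for all these $\varphi$, so $g$ is constant.

It remains to show that $g$ is not identically zero, since a nonnegative concave function on an open interval is then strictly positive. Take a nondegenerate compact interval $I\subset G_0$ with a floor $\lambda$, and put $L=12\sup_j\mu^j(G_0)$. Cut $I$ into $\lceil L/q\rceil$ pieces of equal length $\ell$. For large $j$, at most $6\mu(G_0)/q$ pieces have a concentric triple of $\mu$-mass $q/2$ or more, and this is at most half of the pieces. On each other piece $r>\ell$, and the $\nu$-mass is at least $\lambda\ell-2\varepsilon\ge\lambda\ell/2$. Thus

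$$\omega_j(I)\ge\frac{\lambda|I|\ell^2}{4q^2}\longrightarrow\frac{\lambda|I|^3}{4L^2},$$

and $\int_Ig>0$. $\square$

**LEMMA 3.** *There is a constant $M\ge2$, depending only on $K$, with the following property. For every density $f$ there is a $q_0>0$ such that, whenever*

$$0<q\le q_0,\qquad p\ge Mq,\qquad\varepsilon\le q/M,$$

*the law $\mu$ cannot have smoothings of tolerance $\varepsilon$ at both levels $p$ and $q$.*

**PROOF OF LEMMA 3.** We use a rescaling argument and a Harnack chain, two standard devices of potential theory. The smoothing at level $p$ will supply floors that Lemma 2 forbids at level $q$.

*Rescaling.* Every density has a Lebesgue point $x_0$ with $f(x_0)>0$. At such a point, there is a $w_0=w_0(f)>0$ with

$$\mu(B(x_0,\beta t))\ge\min\bigl(\tfrac12\beta\,\mu(B(x_0,t)),\,w_0\bigr)\qquad\text{for all }t>0 .$$

Suppose that the lemma fails for every $M=j\ge2$. Then there is a density $f^j$ whose law $\mu^j$ has smoothings at levels $q_j\le w_0(f^j)/j$ and $p_j\ge jq_j$, with tolerance $\varepsilon_j\le q_j/j$. Let $(\nu_j,\rho_j)$ be the smoothing at level $p_j$, and let $w_j$ be the associated function $w$.

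The function $w_j$ is continuous. It tends to $0$ at infinity, because $\rho_j$ is 1-Lipschitz and $\beta<1$. At the Lebesgue point it is at least $\beta(j-1)q_j/2$. So for large $j$ there is a point $y_j$ with $w_j(y_j)=\sqrt j\,q_j$. Divide all masses by $\sqrt j\,q_j$, and map $B(y_j,\rho_j(y_j))$ affinely onto $[0,2]$. In the new units,

$$w_j(1)=\rho_j(1)=1,\qquad p_j\ge j^{1/2},\qquad q_j=j^{-1/2},\qquad\varepsilon_j\le j^{-3/2}=o(q_j^2).$$

Along a subsequence, $\rho_j$ converges locally uniformly to a 1-Lipschitz function $\rho\ge0$. Let $\Omega$ be the component of $\{\rho>0\}$ that contains $1$. It contains $(0,2)$.

If $x\in\Omega$ and $x'$ is close to $x$, the intervals $B(x,\beta\rho_j(x))$ and $B(x',\beta\rho_j(x'))$ contain a common fixed interval for large $j$. By (12), $w_j(x)$ stays bounded away from $0$ and $\infty$ if and only if $w_j(x')$ does. This property holds at $1$, so it holds throughout $\Omega$. Using (12) again, we see that every point of $\Omega$ has a neighborhood with a floor and with bounded $\mu^j$-mass.

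Since $\mu^j([0,2])\ge p_j-\varepsilon_j\to\infty$, the set $\Omega$ cannot contain $[0,2]$. After a reflection if necessary, $\rho(0)=0$. The Lipschitz condition then forces

$$\rho(x)=x,\qquad0\le x\le1 .$$

*The case $b\le1$.* Pass to a further subsequence along which $\mu^j$, and hence $\nu_j$, converges vaguely on $(0,1)$ to a measure $m$. Because of the floors, $m$ charges every open subinterval. For smooth $\varphi\ge0$ with compact support in $(0,1)$, inequality (11) gives in the limit

$$\int_{(0,1)}E\varphi(x+xZ)\,m(dx)\le\int_{(0,1)}\varphi\,dm .$$

By monotone convergence, this also holds for $\varphi(x)=(\frac12-x)_+$, $x>0$. Now $x+xZ>0$ almost surely, so Jensen's inequality gives $E\varphi(x+xZ)\ge\varphi(x)$, with strict inequality near $x=1/2$. This is possible only if $\int\varphi\,dm=\infty$.

Thus $m((0,\frac12))=\infty$. Covering $(0,\frac12)$ by a geometric sequence of intervals, we see that $m(B(x,\beta x/2))/x$ is unbounded there. Since $\liminf_jw_j(x)\ge m(B(x,\beta x/2))$, inequality (12) gives arbitrarily large floors on open subintervals of $(0,1)$. But Lemma 2, with $G=(0,1)$, bounds all these floors by the reciprocal of a positive constant. This is a contradiction.

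*The case $b>1$.* Fix $a\in(1,b)$, and $\delta\in(0,1)$ with $(1+2\delta)/(1-\delta)\le a$. Put $G=(-\delta,2+\delta)$. For $x\in B(1,\delta)$ and $y\in G$, we have $K_{\rho_j(x)}(y-x)\ge K(a)/2$. Since $\liminf_j\nu_j(B(1,\delta))>0$, there is a floor $\lambda$ on all of $G$. Let $g$ be the function given by Lemma 2 on $G$.

Fix an integer $N$, and let $I_i=(2^{-i},2^{1-i}]$ for $1\le i\le N$. For large $j$ we have $\nu_j(I_i)\ge\lambda2^{-i-1}$ and

$$K_{\rho_j(x)}(y-x)\ge2^{i-2}K(a),\qquad x\in I_i,\quad|y|<(a-1)2^{-N-1}.$$

Adding over $i$ shows that $N\lambda K(a)/8$ is a floor on a neighborhood of $0$. Hence $g(0)\le8/(N\lambda K(a))$ for every $N$, which contradicts $g(0)>0$. $\square$

**LEMMA 4.** *Suppose that the law $\mu$ of $f$ has smoothings with levels tending to $p>0$ and tolerances tending to $0$. Then $p<1$, and $f$ is self-reproducing at level $p$. Every self-reproducing density has a version that is bounded, and is bounded away from zero on compact sets.*

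**PROOF OF LEMMA 4.** Let the smoothings be $(\nu_j,\rho_j)$. Both $\nu_j$ and $\nu_jK_{\rho_j}$ converge weakly to $\mu$. If $\rho_j(0)\to\infty$ along a subsequence, then $\nu_jK_{\rho_j}(I)\to0$ along it for all bounded $I$, which is impossible. So we may assume that $\rho_j\to\rho$ locally uniformly. Then $\mu(B(x,\rho(x)))=p$ for all $x$, and $\inf\rho>0$ by the uniform continuity of $F$.

Passing to the limit gives $\mu K_\rho=\mu$, so $f\le\|K\|_\infty/\inf\rho$ almost everywhere. By (12) with $\varepsilon=0$, $f$ is essentially bounded away from zero near each point of the support of $\mu$. The support is thus both open and closed, and equals $R$. It follows that $p<1$ and $\rho=r_p$.

For the last assertion, note that $r_p$ is 1-Lipschitz. If $f$ is self-reproducing at level $p$, then $(\mu,r_p)$ is a smoothing with tolerance $0$, and the preceding argument applies. $\square$

We can now prove the theorem. Put $c=\frac12\min(1,c_1M^{-3/2})$. Let $S_n$ be the nonrandom set of all $p\ge M^3n^{-1/3}$ such that $\mu$ has a smoothing with level $p$ and tolerance $n^{-1/3}$. Apply Lemma 1 with $\kappa=\lceil M^3n^{2/3}\rceil$, together with (5) and (10). Almost surely, for all large $n$ and all $k$,

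$$J_{nk}<cn^{-1/3}\quad\text{implies}\quad k/n\in S_n.\tag{13}$$

Suppose that $f$ is self-reproducing at level $p$. Then $\mu$ has a smoothing at that level with tolerance $0$. By Lemma 3, $S_n$ contains no number less than or equal to $u=\min(q_0,p/M)$. With (13), this proves (ii).

Suppose that $f$ is not self-reproducing. By (13), it suffices to show that $\mathscr N=\{n:S_n=\emptyset\}$ is infinite. If it is finite, choose $p_n\in S_n$ for all large $n$. Lemma 4 gives $p_n\to0$. Fix a large $n$ with $p_n\le q_0$, and let $m$ be the first index after $n$ with $p_m\le p_n/M$. There are two cases.

- If $p_m\ge p_n/M^2$, then $p_m\ge Mn^{-1/3}$. The levels $p_n$ and $p_m$ violate Lemma 3 with $\varepsilon=n^{-1/3}$.
- If $p_m<p_n/M^2$, then $p_{m-1}>p_n/M>Mp_m$, and $p_m\ge M^3m^{-1/3}\ge M(m-1)^{-1/3}$. The levels $p_{m-1}$ and $p_m$ violate Lemma 3 with $\varepsilon=(m-1)^{-1/3}$.

This proves (i). Finally, (3) follows from (i), (ii) and Fatou's lemma. $\square$

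## 3. Proof of Theorem 2

We begin with two inequalities that are also used in Section 4. The letter $C$ denotes constants that may change from line to line.

The function $\theta K_\theta-K$ does not change sign, and $|K_\theta-K|\le|\theta K_\theta-K|+|\theta-1|K_\theta$. Hence

$$\int|K_\theta-K|\le2|\theta-1|\quad(\theta>0),\qquad\int z^2|K_\theta(z)-K(z)|\,dz\le C|\theta-1|\quad(0<\theta\le2).\tag{14}$$

Next, suppose that $|x-x_0|\le Lt$ and $t/L\le\rho(x)\le Lt$ for all $x$ in a set $S$, where $\rho$ is nonrandom. Let

$$g_{n,S}(y)=\frac1n\sum_{i:X_i\in S}K_{\rho(X_i)}(y-X_i).$$

For $x\in S$, the integral of $K_{\rho(x)}^2(y-x)$ against the weight $1+(y-x_0)^2/t^2$ is at most $C/t$. The reciprocal of this weight has integral $\pi t$. By the Cauchy–Schwarz inequality,

$$E\int|g_{n,S}-Eg_{n,S}|\le C\sqrt{\mu(S)/n},\tag{15}$$

where $C$ depends only on $K$ and $L$.

Now let $f$ be self-reproducing at level $p$. Take the version of $f$ in Lemma 4, and write $r=r_p$. Choose $\delta>0$ and $a\ge1$ with $\mu([-a,a])>\max(p,1-p)+\delta$. An interval whose probability is within $\delta$ of $p$ meets $[-a,a]$ without containing it, and so has an endpoint in $[-a,a]$. In particular,

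$$\bigl|r(x)-|x|\bigr|\le a\quad\text{for all }x.\tag{16}$$

Recall also that $\inf r>0$.

*Moments.* We have $E|x+r(x)Z|\ge|x|$, with strict inequality for $x$ near $0$. Since $X+r(X)Z$ and $X$ have the same law, $E|X|=\infty$. In particular, $s^*\le1$.

The equation for $s^*$ is familiar from random difference equations (Kesten, 1973; Goldie, 1991). We derive it by Mellin transforms. For $x\ne0$ and complex $\zeta$ with $-\frac12<\operatorname{Re}\zeta<2$, put

$$N(\zeta)=E|1+Z|^\zeta,\qquad\Delta(x,\zeta)=|x|^\zeta N(\zeta)-E|x+r(x)Z|^\zeta .$$

Both functions are holomorphic in $\zeta$, and $N$ is not constant. For $|x|\le2a$ we have $|\Delta(x,\zeta)|\le C(1+|x|^{-1/2})$. For $|x|>2a$, put $\theta=r(x)/|x|$. By the symmetry of $K$,

$$\Delta(x,\zeta)=|x|^\zeta\int|1+z|^\zeta\bigl(K(z)-K_\theta(z)\bigr)\,dz .$$

This is bounded when $\operatorname{Re}\zeta\le0$. When $\operatorname{Re}\zeta\ge0$, its modulus is at most $C|x|^{\operatorname{Re}\zeta-1}$, by (14) and (16). Since $f$ is bounded, $\Gamma(\zeta)=E\Delta(X,\zeta)$ is holomorphic for $-\frac12<\operatorname{Re}\zeta<1+s^*$.

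Let $\Lambda(\zeta)=E|X|^\zeta$. Self-reproduction gives

$$\Lambda(\zeta)\,(N(\zeta)-1)=\Gamma(\zeta)\qquad\text{if }\operatorname{Re}\zeta=0\text{ or }0<\operatorname{Re}\zeta<s^*.\tag{17}$$

We use two classical facts (Lukacs, 1970, Theorem 7.1.1). If a characteristic function agrees near the origin with a holomorphic function, then the moment generating function is finite near the origin. Moreover, each finite endpoint of the interval of convergence is then a singular point of the moment generating function.

By (17), the meromorphic function $\Gamma/(N-1)$ is bounded on the imaginary axis near $0$, so it has no pole at $0$. The first fact, applied to $\log|X|$, gives $s^*>0$. If $N(s^*)\ne1$, then (17) continues $\Lambda$ holomorphically to a neighborhood of $s^*$, contrary to the second fact. Thus $N(s^*)=1$, and Jensen's inequality gives $E\log|1+Z|<0$.

*The error.* Let $k=\lfloor pn\rfloor$ and $g_n(y)=n^{-1}\sum_iK_{r(X_i)}(y-X_i)$, so that $Eg_n=f$ almost everywhere. Apply (15) to the sets $\{2^j\le1+|x|<2^{j+1}\}$, with $x_0=0$ and $t=2^j$. By (16), one value of $L$ serves for all $j\ge0$. The probabilities of these sets decay geometrically, because $s^*>0$. Hence $E\int|g_n-f|=O(n^{-1/2})$.

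By (10), $|\mu(B(X_i,H_i))-p|\le D_n+1/n$ holds for the nearest neighbor intervals, since their empirical mass is $k/n$ without their endpoints and $(k+1)/n$ with them. Suppose that $D_n+1/n\le\delta$. For $t$ between $H_i$ and $r(X_i)$, one of the points $X_i\pm t$ lies in $[-a,a]$. So the derivative of $t\mapsto\mu(B(X_i,t))$ is at least $\inf_{[-a,a]}f>0$ almost everywhere in that range. This gives $|H_i-r(X_i)|\le C(D_n+1/n)$, and by (14),

$$\int|f_{nk}-g_n|\le C(D_n+1/n).$$

The same bound is trivial when $D_n+1/n>\delta$. Taking expectations and using (5) completes the proof. $\square$

## 4. Proof of Theorem 3

*Part (i).* A log-concave density has a finite mean, so in both cases $f$ is not self-reproducing. Work on the almost sure event on which (5) and (10) hold, and on which Lemma 1 holds with $\kappa=\lceil Ln^{2/3}\rceil$ for every positive integer $L$.

Suppose that $n^{1/3}J_n^*\to0$ along a subsequence. Along it, the minimizing $k$ satisfy $k/n^{2/3}\to\infty$. By (10), $\mu$ has smoothings $(\nu_j,r_j)$ with levels $q_j$ and tolerances $\varepsilon_j=o(q_j)$. By Lemma 4, $q_j\to0$. We show that this is impossible.

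Let $f$ be log-concave. Then $1-F$ is log-concave, so the function $\tau$ defined by $1-F(\tau(s))=e^{-s}$, $s>0$, is increasing and concave. Choose $L$ with $P(Z>3/L)\ge1/4$, and put $s=L+\log(2/q_j)$. For large $j$ and $x>\tau(s)$, the interval $B(x,r_j(x))$ has probability greater than $q_j/2$, and so it contains $\tau(s-L)$. Hence

$$r_j(x)\ge\tau(s)-\tau(s-L)\ge\tfrac L3\bigl(\tau(s+3)-\tau(s)\bigr).$$

Comparing $\mu$ and $\nu_jK_{r_j}$ on $(\tau(s+3),\infty)$, we obtain

$$\tfrac14(e^{-s}-\varepsilon_j)\le e^{-s-3}+\varepsilon_j .$$

Since $e^{-s}=e^{-L}q_j/2$ and $e^{-3}<1/4$, this contradicts $\varepsilon_j=o(q_j)$.

Let $f$ be regularly varying with index $-1-\gamma$, where $\gamma>0$. Choose $L_j\to\infty$ so slowly that $L_jq_j\to0$ and $L_j\varepsilon_j/q_j\to0$. Define $t_j$ by $1-F(t_j)=L_jq_j$. Divide lengths by $t_j$ and masses by $L_jq_j$. The new levels are $1/L_j$, and the new tolerances are $o(L_j^{-2})$.

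By Karamata's theorem and the uniform convergence theorem for regularly varying functions, the rescaled densities converge to $\gamma y^{-1-\gamma}$ locally uniformly on $(0,\infty)$. Lemma 2 yields a positive concave function $g$ on $(0,1)$ with $g(y)\le y^{1+\gamma}/\gamma$. But concavity gives $g(y)\ge2y\,g(1/2)$ for $y\le1/2$. Letting $y\downarrow0$, we have a contradiction.

*Part (ii).* Put $\ell=V/f$ on $\{f>0\}$. By (4),

$$|f'|\le Af/\ell,\qquad|f''|\le Af/\ell^2,$$

and, almost everywhere, $|V'|=V/\ell$ and $|\ell'|\le1+A$. So there is a $\delta=\delta(A)>0$ such that, on $B(x,\delta\ell(x))$, each of $f$, $V$ and $\ell$ stays within a factor $2$ of its value at $x$. This interval lies in $\{f>0\}$, since $V$ cannot reach $0$ on it.

Put $p=k/n$ and $h=p/(2f)=p\ell/(2V)$. Let $W_z=\{V\ge C_0(1+|z|)p\}$, where $C_0=C_0(A)$ is large. Each $W_z$ is an interval, possibly empty. As $V(X)$ is uniform on $[0,1/2]$,

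$$\mu(W_z^c)\le C(1+|z|)p,\qquad\int_{W_z}\frac{p^2}{V^2}\,d\mu\le\frac{Cp}{1+|z|}.\tag{18}$$

Following Devroye (1985, Lemma 2), we compare $f_{nk}$ with $g_n(y)=n^{-1}\sum_iK_{h(X_i)}(y-X_i)$.

The variable $U=\mu(B(X_1,H_1))$ is beta$(k,n-k)$, so $E|U/p-1|\le k^{-1/2}$. For $t\le\delta\ell(x)$,

$$tf(x)\le\mu(B(x,t))=2tf(x)\bigl(1+O(t^2/\ell(x)^2)\bigr).$$

If $X_1\in W_0$ and $U\le2p$, it follows that $H_1\le4h(X_1)$ and

$$H_1/h(X_1)=U/p+O\bigl(p^2/V(X_1)^2\bigr).$$

Since $P(U>2p)\le k^{-1/2}$, inequalities (14) and (18) give

$$E\int|f_{nk}-g_n|\le C(p+k^{-1/2}).\tag{19}$$

Cut $W_0$ into at most $1+1/p$ intervals of probability at most $p$. Such an interval, if it contains $x$, has length at most $4h(x)$, and $h$ stays within a factor $2$ of $h(x)$ on it. Apply (15) to each of these intervals, and (18) to $W_0^c$. We get

$$E\int|g_n-Eg_n|\le C(p+k^{-1/2}).\tag{20}$$

Finally, $Eg_n$ is the density of $X+h(X)Z$. Fix $z$, and put $\Theta(x)=x+zh(x)$. Since $h'=-hf'/f$, we have $|zh'|\le1/2$ and $|z|h\le\delta\ell$ on $W_z$. So $\Theta$ is increasing there, and

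$$f(\Theta(x))\,\Theta'(x)=\bigl(f+zhf'+O(z^2h^2f/\ell^2)\bigr)\bigl(1-zhf'/f\bigr)=f(x)\bigl(1+O(z^2p^2/V(x)^2)\bigr).$$

By a change of variables and (18), the total variation norm of the difference between the laws of $\Theta(X)$ and $X$ is at most

$$2\int_{W_z}|f(\Theta(x))\,\Theta'(x)-f(x)|\,dx+2\mu(W_z^c)\le C(1+|z|)p .$$

Averaging over $z$ gives $\int|Eg_n-f|\le Cp$. Together with (19) and (20), this proves (ii). $\square$

## REFERENCES

ABRAMSON, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

BREIMAN, L., MEISEL, W. and PURCELL, E. (1977). Variable kernel estimates of multivariate densities. *Technometrics* **19** 135–144.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DEVROYE, L. (1985). A note on the $L_1$ consistency of variable kernel estimates. *Ann. Statist.* **13** 1041–1049.

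DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

DEVROYE, L. and PENROD, C. S. (1984). Distribution-free lower bounds in density estimation. *Ann. Statist.* **12** 1250–1262.

GOLDIE, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* **1** 126–166.

HALL, P. (1990). On the bias of variable bandwidth curve estimators. *Biometrika* **77** 529–535.

HALL, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

KESTEN, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

LUKACS, E. (1970). *Characteristic Functions*, 2nd ed. Griffin, London.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

TERRELL, G. R. and SCOTT, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

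ZHAO, P. and LAI, L. (2020). Analysis of KNN density estimation. arXiv:2010.00438.
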